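# Noise-Dominating Stationary Points of Regularized Symmetric Matrix Factorization: A Finite-Dimensional Description under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating methods for regularized symmetric matrix factorization reach stationary points, but their convergence theory does not say how good those points are. We study this question for $n\times n$ data consisting of a bounded low-rank signal and Gaussian Wigner noise. The factorization rank is fixed but arbitrary. The regularizer is nonnegative and weakly convex, and it may be nonsmooth, nonseparable and extended-valued.

We consider bounded approximate stationary points $X$ for which, on the column space of $X$ alone, $XX^\top$ exceeds both zero and the noise by more than the weak convexity modulus, with a fixed margin. With probability $1-e^{-cn}$, and up to errors that can be made arbitrarily small independently of $n$, all these points have three properties. Their debiased noise behaves like a Gaussian sample. They correspond to solutions of a deterministic system whose size does not depend on $n$. Each is the unique global minimizer among the matrices with the same Gram matrix and the same signal component.

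As a consequence, we obtain a deterministic finite-dimensional condition under which the method A-NAUM of Yang, Wan, Zhang and Liang, with a large penalty and a symmetric start, nearly attains the global minimum in a dimension-free number of iterations. The margin cannot be dropped.

## 1 Introduction

Regularized low-rank factorizations are usually fitted by alternating methods. Building on [14, 20], Yang, Wan, Zhang and Liang [21] recently gave a general model and an algorithm of this kind. For a fully observed symmetric matrix $M$ and a common regularizer $\Phi$, their model is

$$\min_{X,Y\in\mathbb R^{n\times r}}\ \mathcal F_\lambda(X,Y):=\Phi(X)+\Phi(Y)+\tfrac12\|XY^\top-M\|^2+\tfrac\lambda2\|X-Y\|^2, \tag{GSMF}$$

where $\|\cdot\|$ is the Frobenius norm. It is a surrogate for

$$\min_{X\in\mathbb R^{n\times r}}\ f(X):=\Phi(X)+\tfrac14\|XX^\top-M\|^2-\tfrac14\|M\|^2. \tag{SRMF}$$

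For weakly convex $\Phi$, they give a condition on $\lambda$ that forces $X=Y$ at a stationary point. They also prove that their method, A-NAUM, converges to a stationary point under the Kurdyka–Łojasiewicz property.

A user also wants to know whether that point is a good solution. No general guarantee should be expected: for $r=1$ with a nonnegativity constraint, deciding whether $\min f<0$ is NP-hard [16]. We therefore consider $M=M_0+W$, where $M_0$ has low rank and $W$ is Gaussian noise of comparable spectral norm. The question is whether the noise creates many inferior stationary points.

Three lines of work bear on this question. Deterministic analyses treat smooth problems under restricted strong convexity [22], or locate constrained iterates up to the statistical error [5]. In our regime that error has the same order as the solution.

Gaussian comparison and approximate message passing (AMP) give sharp answers about the optimum and about one special algorithm. The closest work is that of Montanari and Richard [15], who analyze rank-one nonnegative PCA and leave several components open. See also [19] for a related one-unit model, [13] for state equations in higher rank, and [9] for nonseparable AMP. These results do not describe the stationary points that other methods might find.

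Kac–Rice arguments do control all stationary points. They have been used for spherical spin glasses [1, 8] and the TAP free energy [6], and Huang and Sellke [11] extended them to approximate critical points. Those works concern specific smooth functions. We need a bound that is uniform over nonsmooth regularizers and in which the multiplier is an $r\times r$ matrix.

Our condition is an $r\times r$ inequality that we call *dominance*. For convex $\Phi$ and well-conditioned $X$, it holds whenever

$$u^\top(XX^\top-W)u\ge\delta\|u\|^2\quad\text{for all }u\text{ in the column space of }X.$$

A Lagrangian convexity argument would instead require the smallest eigenvalue of $X^\top X$ to exceed the noise in every direction of $\mathbb R^n$.

Our contributions are as follows. They hold for fixed rank under Assumption A below, for bounded points, with probability $1-e^{-cn}$, and up to arbitrarily small constant errors.

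- **Gaussian structure.** At every dominant approximate stationary point, $WX$ minus an explicit correction is close to a typical Gaussian matrix (Theorem 3.1). Such points correspond to dominant solutions of deterministic state equations (Theorem 3.2).
- **Optimality and uniqueness.** A deterministic function of finitely many statistics bounds $f$ from below and agrees with $f$ at these points (Theorem 3.3). Each such point is the unique minimizer given its Gram matrix and signal component. Hence these points form a number of clusters that is bounded independently of $n$ (Theorem 3.4).
- **Consequences for A-NAUM.** For large $\lambda$ and a symmetric start, these conclusions apply to all dominant iterates, with a dimension-free number of exceptions. A condition on the deterministic function alone then implies near-global optimality (Theorem 4.1).

We prove no optimality statement for stationary points that are not dominant. We also do not claim that A-NAUM reaches a dominant point from every start.

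Section 2 fixes the setting, and Section 3 states the structural results. Section 4 treats A-NAUM. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notation and preliminaries

We write $\|\cdot\|_2$ for the spectral norm and put $d:=nr$. The centered ball of radius $t$ in $\mathbb R^{n\times r}$ is $\mathbb B(t)$, and its volume is $v(t)$. A *standard* matrix $G$ has $n$ rows and independent $N(0,1/n)$ entries. For $r$ columns, $\gamma$ denotes its law and its density, and $\gamma_Q$ denotes the density of $GQ^{1/2}$.

**Assumption A.** The constants $r,r_0,R\ge1$ and $\kappa\ge0$ are fixed.

1. $\Phi:\mathbb R^{n\times r}\to[0,\infty]$ is deterministic and closed, and $\Phi_\kappa:=\Phi+\frac\kappa2\|\cdot\|^2$ is convex. Moreover, $\Phi\le R$ at some point of $\mathbb B(R)$.
2. $M=M_0+W$, where $M_0$ is deterministic and symmetric, $\operatorname{rank}M_0\le r_0$ and $\|M_0\|_2\le R$.
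3. $W$ is a GOE matrix: it is symmetric, with density proportional to $e^{-n\|W\|^2/4}$.

Both $\Phi$ and $M_0$ may depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. The constants $c>0$, $n_0$ and $C$, and all tolerances below, are independent of $n$, $\Phi$ and $M_0$. We use freely that $\|W\|_2\le2+\eta$ w.o.p. for each fixed $\eta>0$.

The subdifferential of the objective is

$$\partial f(X)=\partial\Phi_\kappa(X)+X(X^\top X-\kappa I)-MX.$$

We call $X$ *$\varepsilon$-stationary* if this set contains an element of norm at most $\varepsilon$.

We need two standard facts. The first follows from Gaussian concentration on a large ball and a finite net of parameters.

**Proposition 2.1 (Uniform concentration).** *Let $G$ be standard with a fixed number of columns, and let $p$ range over a bounded set of fixed dimension. Suppose that*

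$$|\varphi_p(G)-\varphi_{p'}(G')|\le C(1+\|G\|+\|G'\|)^2\big(\|G-G'\|+\|p-p'\|^{1/2}\big).$$

*Then, for each $\eta>0$, w.o.p. $\sup_p|\varphi_p(G)-\mathbb E\varphi_p(G)|\le\eta$.*

**Proposition 2.2 (Gaussian comparison).** *Fix $m$, $\varepsilon\in(0,1)$ and a bounded $m\times m$ matrix $Q\succeq0$. Let $\mathcal X$ be a deterministic set of $n\times m$ matrices with $\|X^\top X-Q\|\le\varepsilon$. Let $u$ be deterministic and bounded above on $\mathcal X$. Then w.o.p.*

$$\sup_{\mathcal X}\big\{\tfrac12\langle X,WX\rangle+u(X)\big\}\le\mathbb E\sup_{\mathcal X}\big\{\langle GQ^{1/2},X\rangle+u(X)\big\}+C\sqrt\varepsilon.$$

*Proof.* By polar decomposition, each $X$ is within $C\sqrt\varepsilon$ of a matrix with Gram matrix $Q$. Make this replacement in the two Gaussian terms. Between two such matrices $X$ and $Y$, the increment variances are

$$\tfrac1n\big(\|Q\|^2-\|X^\top Y\|^2\big)\quad\text{and}\quad\tfrac2n\big(\|Q\|^2-\langle Q,X^\top Y\rangle\big).$$

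The second exceeds the first by $\frac1n\|Q-X^\top Y\|^2$. The Sudakov–Fernique inequality states that larger increment variances give a larger expected supremum, also after adding a common deterministic function [18]. Gaussian concentration of the left side completes the proof. ∎

## 3 Gaussian structure and finite-dimensional reduction

### 3.1 Gaussian structure results

Let $\Pi$ be the orthogonal projection onto the range of $M_0$. To $X$ we attach the triple $\mathbf t(X)=(Q,P,B)$ given by

$$Q=X^\top X,\qquad P=\Pi X,\qquad QB+BQ=X^\top WX, \tag{3.1}$$

where $B$ is the symmetric solution of least norm. Diagonalizing $Q$ shows that $\|B\|\le\frac12\sqrt r\,\|W\|_2$. Thus w.o.p. the triples of all points of $\mathbb B(R)$ lie in

$$\mathcal T:=\{(Q,P,B):Q\succeq0,\ \operatorname{tr}Q\le R^2,\ P=\Pi P,\ \|P\|\le R,\ B=B^\top,\ \|B\|\le2\sqrt r\}.$$

This set has dimension at most $r(r+1+r_0)$. Each triple determines

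$$L:=Q-\kappa I,\qquad \Lambda:=L-B,\qquad N:=L-2B,\qquad H:=M_0P. \tag{3.2}$$

**Definition 3.1.** A triple, or a matrix with that triple, is *$\delta$-dominant* if $L\succeq\delta I$ and $N\succeq\delta I$. The set of $\delta$-dominant $\varepsilon$-stationary points in $\mathbb B(R)$ is denoted by $\mathrm{St}(\delta,\varepsilon)$.

Dominance gives $\Lambda=(L+N)/2\succeq\delta I$. The condition $N\succeq\delta I$ follows from

$$u^\top(XX^\top-W)u\ge(\kappa+\delta)\|u\|^2\quad\text{for all }u\in\operatorname{range}X, \tag{3.3}$$

when $Q\succ0$. Indeed, (3.3) says that $Q(N-\delta I)+(N-\delta I)Q\succeq0$.

Define the *debiased noise* $Z(X):=WX-XB$. By (3.1), $X^\top Z(X)=BQ$. Our main theorem says that $Z(X)$ resembles a sample of $GQ^{1/2}$, however $X$ was selected.

**Theorem 3.1.** *Suppose that Assumption A holds. For all $\delta,\eta>0$ there is $\varepsilon>0$ with the following property. If $\mathcal G$ is a deterministic Borel set with $\gamma(\mathcal G)\ge1-e^{-\eta n}$, then w.o.p.*

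$$\operatorname{dist}\big(Z(X)(X^\top X)^{-1/2},\,\mathcal G\big)\le\eta\quad\text{for every }X\in\mathrm{St}(\delta,\varepsilon).$$

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** The correction $XB$ is related to the exact relaxation in [21]. There the auxiliary variable is $\mathcal Z=(1-\frac1\alpha)XY^\top+\frac1\alpha M$. At $X=Y$,

$$\alpha\mathcal ZX=MX-(1-\alpha)XQ.$$

If $B=(1-\alpha)Q$, this equals $M_0X+Z(X)$, so the relaxation removes the bias of the noise. For $\kappa=0$ we then have $N=(2\alpha-1)Q$, and dominance corresponds to $\alpha>1/2$. A link between negative proximal weights and the Onsager correction of AMP appears in [7].

### 3.2 State equations

Fix any $R_1\ge R^2+2\sqrt r$. For $\delta I\preceq\Lambda\preceq R_1I$ and $H=\Pi H$ with $\|H\|\le R_1$, put

$$u_{\Lambda,H}(X):=\langle H,X\rangle-\Phi_\kappa(X)-\tfrac12\langle\Lambda,X^\top X\rangle,\qquad h_{\Lambda,H}(Z):=\max_X\{\langle Z,X\rangle+u_{\Lambda,H}(X)\}.$$

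This maximization is strongly concave. Its solution $\widehat X(Z)=\nabla h_{\Lambda,H}(Z)$ is a proximal point of $\Phi_\kappa$.

For a dominant triple, take $\Lambda,H$ from (3.2) and $Z=GQ^{1/2}$. The *state equations* are

$$\mathbb E\,\widehat X(Z)^\top\widehat X(Z)=Q,\qquad \Pi\,\mathbb E\,\widehat X(Z)=P,\qquad \mathbb E\,\widehat X(Z)^\top Z=BQ. \tag{3.4}$$

They do not involve $W$. An *$\eta$-solution* satisfies each equation with error at most $\eta$.

**Theorem 3.2.** *Suppose that Assumption A holds. For all $\delta,\eta>0$ there is $\varepsilon>0$ such that w.o.p. the following statements hold.*

1. *For every $X\in\mathrm{St}(\delta,\varepsilon)$, the triple $\mathbf t(X)$ is an $\eta$-solution, and $\|X-\widehat X(Z(X))\|\le\eta$.*
2. *Every $\delta$-dominant $\varepsilon$-solution in $\mathcal T$ is within $\eta$ of the triple of some $\eta$-stationary point.*

*Proof.* See Appendix B.2. ∎

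Statement 2 is an AMP construction in the manner of [3, 9], included to complete the correspondence. Statement 1 is the new direction.

### 3.3 Optimality and uniqueness results

Let $\Lambda,H$ range freely over the bounded sets above. Let $A$ range over the symmetric matrices with $\|A\|_2\le\frac12$. For $\mathbf t=(Q,P,B)\in\mathcal T$, define

$$\begin{aligned}\mathcal L(\mathbf t;\Lambda,H,A):={}&\tfrac14\|Q\|^2-\tfrac\kappa2\operatorname{tr}Q-\tfrac12\langle P,M_0P\rangle+\langle H,P\rangle-\tfrac12\langle\Lambda,Q\rangle\\&+\langle A,QB\rangle-\mathbb E\,h_{\Lambda,H}\big(GQ^{1/2}(I+A)\big),\end{aligned}$$

and let $\mathcal V(\mathbf t):=\max_{\Lambda,H,A}\mathcal L(\mathbf t;\Lambda,H,A)$. This *reduced objective* is deterministic and continuous.

**Theorem 3.3.** *Suppose that Assumption A holds. For all $\delta,\eta>0$ there is $\varepsilon>0$ such that w.o.p.*

$$f(X)\ge\mathcal V(\mathbf t(X))-\eta\ \text{ on }\mathbb B(R),\qquad f(X)\le\mathcal V(\mathbf t(X))+\eta\ \text{ on }\mathrm{St}(\delta,\varepsilon).$$

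*Proof.* See Appendix B.3. ∎

**Theorem 3.4.** *Suppose that Assumption A holds. For all $\delta,\eta>0$ there is $\varepsilon>0$ such that w.o.p. the following holds. Let $X\in\mathrm{St}(\delta,\varepsilon)$, and let $X'\in\mathbb B(R)$ be any matrix with*

$$\|X'^\top X'-X^\top X\|+\|\Pi(X'-X)\|\le\varepsilon.$$

*Then:*

1. *$f(X')\ge f(X)-\eta$;*
2. *if $f(X')\le f(X)+\varepsilon$, then $\|X'-X\|\le\eta$.*

*In particular, $\mathrm{St}(\delta,\varepsilon)$ is covered by a number of balls of radius $\eta$ that does not depend on $n$.*

*Proof.* See Appendix B.4. ∎

Thus a dominant stationary point can be markedly suboptimal only because its Gram matrix or its signal component is wrong.

## 4 Convergence analysis of A-NAUM

We apply A-NAUM [21, Algorithm 1] to (GSMF) with $\alpha>0$, $\alpha\ne1$, and any of its block updates that is applicable to $\Phi$. Put $s_k:=\|X^k-X^{k-1}\|+\|Y^k-Y^{k-1}\|$. We use the following facts from [21, Proposition 5.1, Lemma 5.3] and their proofs. The reference values start at $\mathcal R_0=\mathcal F_\lambda(X^0,Y^0)$, and

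$$\mathcal F_\lambda(X^k,Y^k)\le\mathcal R_k\le\mathcal R_{k-1}-a_1s_k^2,\qquad\operatorname{dist}\big(0,\partial\mathcal F_\lambda(X^k,Y^k)\big)\le a_2s_k. \tag{4.1}$$

Here $a_1>0$ depends only on the algorithm's parameters. In the proof of the second bound, $M$ enters only through the product $\mathcal Z^{k-1}(Y^k-Y^{k-1})$. Hence $a_2$ depends only on the parameters, $\lambda$, $r$, $\|M\|_2$ and a bound on the iterates.

**Theorem 4.1.** *Suppose that Assumption A holds. There are $\bar R\ge R$ and $\lambda_0$, depending only on $r,\kappa,R$, with the following property. Fix $\lambda\ge\lambda_0$, the parameters of A-NAUM, and $\delta,\eta>0$. Form $\mathcal T$ and $\mathcal V$ with $\bar R$ in place of $R$.*

*There is $K$ independent of $n$ such that w.o.p. every run with $X^0=Y^0\in\mathbb B(R)$ and $\Phi(X^0)\le R$ satisfies the following at all but $K$ indices $k$.*

1. *$\|X^k-Y^k\|\le\eta$ and $f(X^k)\le f(X^0)+\eta$.*
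2. *If $X^k$ is $\delta$-dominant, then the conclusions of Theorems 3.2(1), 3.3 and 3.4 hold at $X^k$, and*
$$f(X^k)-\min f\le\mathcal V(\mathbf t(X^k))-\min\mathcal V+2\eta.$$
3. *Suppose that all triples with $\mathcal V\le f(X^0)+2\eta$ are $\delta$-dominant, and that the $\eta$-solutions among them satisfy $\mathcal V\le\min\mathcal V+\varrho$. Then $f(X^k)\le\min f+\varrho+2\eta$.*

*Proof.* We may assume that $\|W\|_2\le3$ and $\lambda\ge1$. We have

$$\mathcal F_\lambda(X,Y)-\tfrac12\|M\|^2\ge\tfrac12\|XY^\top\|^2-\sqrt r\,\|M\|_2\|XY^\top\|+\tfrac12\|X-Y\|^2,$$

and $\|X\|^2+\|Y\|^2=\|X-Y\|^2+2\operatorname{tr}(XY^\top)$. Therefore the iterates and the minimizers of $f$ lie in a ball $\mathbb B(\bar R)$ that does not depend on $\lambda$. By (4.1), $\sum_ks_k^2\le C$.

Let $(E_1,E_2)\in\partial\mathcal F_\lambda(X,Y)$ with $X,Y\in\mathbb B(\bar R)$. As in [21, Theorem 3.1], subtract the two components and use weak convexity. This gives

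$$\langle E_1-E_2,X-Y\rangle\ge\big(2\lambda-\kappa-\|M\|_2-3\bar R^2\big)\|X-Y\|^2.$$

Choose $\lambda_0$ so that the bracket is at least one. Then (4.1) yields

$$\|X^k-Y^k\|+\operatorname{dist}(0,\partial f(X^k))\le Cs_k.$$

When $s_k\le1$, $\Phi$ has a bounded subgradient at $X^k$. Hence $\mathcal F_\lambda(X^k,X^k)\le\mathcal F_\lambda(X^k,Y^k)+Cs_k$, and so $f(X^k)\le f(X^0)+Cs_k$.

For a small $\varepsilon$, at most $K=C'\varepsilon^{-2}$ indices have $Cs_k>\varepsilon$. At all other indices, statement 1 holds and $X^k$ is $\varepsilon$-stationary. Theorem 3.3 gives $\min f\ge\min\mathcal V-\eta$, so statement 2 follows from Section 3.

Finally, $\mathcal V(\mathbf t(X^k))\le f(X^k)+\eta\le f(X^0)+2\eta$. Under the hypothesis of statement 3, $X^k$ is therefore dominant, and statement 2 applies. ∎

The starting point may depend on $W$, and no Kurdyka–Łojasiewicz assumption is needed.

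## 5 Examples

**Automatic dominance.** By (3.3), w.o.p. every $X$ with $X^\top X\succeq(2+\kappa+2\delta)I$ is $\delta$-dominant.

Sparsity allows much smaller factors. Let $\Phi=\tau n^{-1/2}\sum_{i,a}|X_{ia}|$, with or without the constraint $X\ge0$. A $1$-stationary point in $\mathbb B(R)$ has a bounded subgradient of $\Phi$, so it has at most $Cn/\tau^2$ nonzero entries. By a union bound, w.o.p. all principal submatrices of $W$ of order at most $\nu n$ have norm at most $C\sqrt{\nu\log(e/\nu)}$. Hence, for large fixed $\tau$, every such point with $X^\top X\succeq2\delta I$ is $\delta$-dominant.

**Dominance without convexity, in every rank.** Take the same $\Phi$ without the constraint. Let $M_0=\theta VV^\top$, where $V$ has $r$ orthonormal columns with entries $\pm n^{-1/2}$. Let $\xi\sim N(0,1)$, $b:=\mathbb P(\xi\le1)\approx0.84$ and $q:=1+b$.

For $z\ge0$, choose $\tau$ so that $\mathbb P(|z+\sqrt q\,\xi|>\tau)=b$. Let $\chi$ be the soft thresholding of $z+\sqrt q\,\xi$ at level $\tau$. At $z=0$ we have $\mathbb E\chi^2<q$. As $z\to\infty$, we have $\mathbb E\chi^2\to q\,\mathbb E(1+\xi)_+^2>q$. Thus $\mathbb E\chi^2=q$ for some $z>0$.

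With $\theta=z/\mathbb E\chi$, the triple $(qI,(\mathbb E\chi)V,bI)$ solves (3.4), with $\Lambda=I$ and $N=(1-b)I$. Theorem 3.2 realizes it, and Theorem 3.4 applies. Yet $q<2$, so $qI-W$ has a positive fraction of negative eigenvalues.

**The margin is necessary.** Let $\Phi=0$ and $M_0=0$. Take $r$ eigenvectors of $W$ with eigenvalues near $1$, each scaled by the square root of its eigenvalue. They form a stationary point with $Q\approx I$ and $N=0$. Using the top eigenvectors with the same Gram matrix lowers $f$ by about $r/2$. So Theorem 3.4 fails in every rank if $N\succeq\delta I$ is weakened to $N\succeq0$.

**Dominant points need not be global minimizers.** Let $\Phi=0$, and let $M_0$ have $r+1$ distinct eigenvalues above $1$. Any diagonal matrix $\Theta$ formed from $r$ of them gives a dominant solution of (3.4) with $Q=\Theta+\Theta^{-1}$ and $B=\Theta^{-1}$. The corresponding values $-\frac14\|Q\|^2$ differ. Some restriction on $X'$ in Theorem 3.4 is therefore needed.

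## 6 Conclusions

For Gaussian noise, fixed rank and weakly convex regularizers, we described all bounded approximate stationary points that dominate the noise. Up to small errors, their structure and their objective values are determined by a deterministic problem of fixed dimension. This turns the stationarity guarantee for A-NAUM into a conditional optimality guarantee. Sampling operators, non-Gaussian noise and stationary points without dominance remain open.

## Appendix A Technical lemmas

An $r\times r$ matrix acts on $\mathbb R^{n\times r}$ from the right, and $W$ acts from the left. For a symmetric operator $0\preceq D\preceq I$ and any operator $T$, put

$$\Delta_D(T):=\det(TD+I-D)=\det(D^{1/2}TD^{1/2}+I-D).$$

On positive definite $r\times r$ matrices, $\ell_D:=\frac1n\log\Delta_D$ is concave and nondecreasing. It is $(r/\delta)$-Lipschitz on $\{\Lambda\succeq\delta I\}$. Define

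$$w(N):=\max_{A\succeq0}\big\{\ell_D(N+A)-\tfrac12\|A\|^2\big\}.$$

Taking $A=I$ gives $w(N)\ge-r/2$.

Asymptotics of random determinants are often obtained from a Dyson equation [2]. We use instead a duality of the type found by Brézin and Hikami [4], which gives a bound uniform in $D$.

**Lemma A.1.** *Let $N\succeq\delta I$ and $B$ be symmetric, with norms at most $R_0$, and let $A$ attain $w(N)$. Then $\|A\|\le\sqrt r$. Moreover, there are $t,C>0$, depending only on $r,\delta,R_0$, such that for each $\omega\in(0,1)$ and all large $n$,*

$$\tfrac1n\log\mathbb E\,|\Delta_D(N+2B+\mathrm i\omega I-W)|\le w(N)+\|B\|^2-t\|A-B\|^2+C\omega,$$

*uniformly in $D,N,B$.*

*Proof.* Put $\widetilde D=D\otimes I_4$ and $\widetilde N=N\otimes I_4$.

*Step 1.* We show that every complex $4r\times4r$ matrix $F$ satisfies

$$\tfrac1n\log|\Delta_{\widetilde D}(\widetilde N+F)|\le4w(N)+\tfrac12\|F\|^2. \tag{A.1}$$

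A positive semidefinite block matrix with diagonal blocks $T_1,T_2$ and off-diagonal block $T$ satisfies $|\det T|^2\le\det T_1\det T_2$. The blocks $(FF^*)^{1/2}$, $(F^*F)^{1/2}$ and $F$ form such a matrix. They still do after $T\mapsto\widetilde D^{1/2}(\widetilde N+T)\widetilde D^{1/2}+I-\widetilde D$ is applied to each block. Both square roots have norm $\|F\|$, so we may assume that $F\succeq0$.

Fischer's inequality [10, §7.8] now bounds the left side of (A.1) by $\sum_{a=1}^4\ell_D(N+F_{aa})$, where the $F_{aa}$ are the diagonal blocks. By concavity and invariance under complex conjugation, replacing $F_{aa}$ by its real part does not decrease this sum. The definition of $w$ gives (A.1).

*Step 2.* Let $j=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $J=I_{2r}\otimes j$. For a skew-symmetric matrix $\mathcal K$ on $\mathbb C^n\otimes\mathbb C^{4r}$, set

$$p(\mathcal K):=\operatorname{Pf}\big(\widetilde D^{1/2}\mathcal K\widetilde D^{1/2}+(I-\widetilde D)(I_n\otimes J)\big).$$

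Put

$$K_1=B\otimes I_2\otimes j,\qquad K_2=\omega I_r\otimes\operatorname{diag}(1,-1)\otimes j,\qquad K_0=\widetilde NJ+2K_1+\mathrm iK_2.$$

Since $\operatorname{Pf}(T\otimes j)=\det T$ for symmetric $T$,

$$|\Delta_D(N+2B+\mathrm i\omega I-W)|^2=p(I_n\otimes K_0-W\otimes J).$$

Split the real skew-symmetric $4r\times4r$ matrices into the $\pm1$ eigenspaces of $\Gamma\mapsto J\Gamma J^\top$. Let $\Gamma_\pm$ be independent Gaussian matrices on these spaces, with densities proportional to $e^{-n\|\Gamma_\pm\|^2/4}$. We claim that

$$\mathbb E\,p(I_n\otimes K_0-W\otimes J)=\mathbb E\,p\big(I_n\otimes(K_0+\mathrm i\Gamma_++\Gamma_-)\big). \tag{A.2}$$

Take anticommuting generators $e_{ua}$ and put $\widehat{\mathcal K}=\frac12\sum\mathcal K_{ua,vb}e_{ua}e_{vb}$. Then $p(I_n\otimes K_0+\mathcal K)$ is a linear functional of $\exp\widehat{\mathcal K}$. For centered Gaussian $\mathcal K$, we have $\mathbb E\exp\widehat{\mathcal K}=\exp(\frac12\mathbb E\widehat{\mathcal K}^2)$. So it suffices to compare second moments.

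Let $\sigma_{ab}=\sum_ue_{ua}e_{ub}$. For $\mathcal K=-W\otimes J$,

$$\mathbb E\widehat{\mathcal K}^2=\tfrac1{2n}\sum J_{ab}J_{cd}\,e_{ua}e_{vb}e_{uc}e_{vd}=-\tfrac1{2n}\langle\sigma,J\sigma J^\top\rangle.$$

For $\mathcal K=I_n\otimes(\mathrm i\Gamma_++\Gamma_-)$, the moment is $\frac1{2n}(\langle\sigma_-,\sigma_-\rangle-\langle\sigma_+,\sigma_+\rangle)$, where $\sigma_\pm$ are the two components of $\sigma$. These expressions agree, which proves (A.2).

*Step 3.* The matrix $K_1$ lies in the $+1$ eigenspace, and $\|K_1\|^2=4\|B\|^2$. Shift the contour in (A.2) by $\Gamma_+\mapsto\Gamma_++\mathrm iK_1$. This multiplies the modulus of the Gaussian density by $e^{n\|B\|^2}$. The modulus of the Pfaffian becomes $|\Delta_{\widetilde D}(\widetilde N+F)|^{1/2}$, where

$$F=\big(K_1+\Gamma_-+\mathrm i(\Gamma_++K_2)\big)J^{-1},\qquad\|F\|^2=4\|B\|^2+\|\Gamma_-\|^2+\|\Gamma_++K_2\|^2.$$

Consider a ball $\|\Gamma_++\Gamma_-\|\le C_0$. There the bound (A.1) cancels the Gaussian exponent up to $O(\omega n)$. The ball therefore contributes at most $n^C\exp\big(n[2w(N)+2\|B\|^2+C\omega]\big)$.

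Outside the ball, bound the Pfaffian by $(C+C\|\Gamma_++\Gamma_-\|)^{2d}$. For a large constant $C_0$, this part contributes at most $e^{-rn}\le e^{2nw(N)}$. The Cauchy–Schwarz inequality now gives the asserted estimate with $t=0$.

*Step 4.* Since $\nabla\ell_D\succeq0$, the constraint in the definition of $w$ has multiplier zero. Thus $A=\nabla\ell_D(N+A)$. The inequality $\Delta_D(a\Lambda)\le a^d\Delta_D(\Lambda)$ for $a\ge1$ gives $\|A\|^2\le\langle A,N+A\rangle\le r$. Concavity of $\ell_D$ gives

$$w(N')\le w(N)+\langle A,N'-N\rangle.$$

Put $E=A-B$, and choose $t\le1$ so small that $N-2tE\succeq\frac\delta2I$. Apply Step 3 to $N-2tE$ and $B+tE$, which leaves $N+2B$ unchanged. The resulting exponent is at most $w(N)+\|B\|^2-(2t-t^2)\|E\|^2+C\omega$. ∎

For a $1$-Lipschitz map $x$ of $\mathbb R^{n\times r}$ into itself, let $x_s(Y):=\mathbb E\,x(Y+sG)$, and let $D_s$ be the Jacobian of $x_s$. Call $\bar Y$ an *$s$-center* of $Y$ if

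$$\|Y-\bar Y\|\le s(\sqrt r+2\zeta),\qquad\|x(Y)-x_s(\bar Y)-D_s(\bar Y)(Y-\bar Y)\|\le5\zeta s.$$

Using heat flow to find a scale of approximate linearity is familiar from quantitative differentiation [12]. We need the exceptional set to be smaller than any prescribed exponential.

**Lemma A.2.** *Given $\zeta\in(0,\frac14)$ and $K>0$, there is a finite set $\mathsf S\subset(0,\zeta]$, depending only on $\zeta,K,r$, with the following property. For large $n$ and every $1$-Lipschitz $x$, there is a set $\mathcal N$ with $\gamma(\mathcal N)\le e^{-Kn}$. For each $Y\notin\mathcal N$ and some $s\in\mathsf S$, the $s$-centers of $Y$ have volume at least $e^{-\zeta d}v(s\sqrt r)$.*

*Proof.* Choose $K_1\ge\sqrt r$ with $\mathbb P(\|G\|>K_1)\le e^{-(K+1)n}$. Put $s_i=\zeta(\zeta/K_1)^i$ for $0\le i\le m$. Take a Brownian motion whose value $Y$ at time $1$ is standard, and let $Y_i$ be its value at time $1-s_i^2$. Outside an event of probability $me^{-(K+1)n}$,

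$$\|Y-Y_{i+1}\|\le\zeta s_i\quad\text{for all }i<m. \tag{A.3}$$

Both $x_i:=x_{s_i}(Y_i)$ and $D_i:=D_{s_i}(Y_i)$ are martingales. Put

$$e_i=\tfrac1n\|D_i\|_{\rm HS}^2\in[0,r],\qquad g_i=\mathbb E[e_{i+1}\mid Y_i]-e_i,\qquad a_i=\|x_{i+1}-x_i-D_i(Y_{i+1}-Y_i)\|.$$

The Gaussian Poincaré inequality gives $\mathbb E[a_i^2\mid Y_i]\le s_i^2g_i$. Also, $a_i$ is $2$-Lipschitz in $Y_{i+1}$.

The derivative of $D_s$ in a direction $U$ is $\frac ns\mathbb E[(\nabla x(\cdot+sG)U)\otimes G]$. By Bessel's inequality, its Hilbert–Schmidt norm is at most $\sqrt n\|U\|/s$. Hence $e_{i+1}$ is $(2\sqrt r/s_{i+1})$-Lipschitz in $Y_{i+1}$.

Call step $i$ *typical* if

$$\|Y_{i+1}-Y_i\|\le s_i(\sqrt r+\zeta),\qquad a_i\le s_i(\sqrt{g_i}+\zeta),\qquad e_{i+1}\ge e_i+g_i-\zeta^2/2.$$

By Gaussian concentration, given the past, a step is atypical with probability at most $3e^{-c_1n}$. Here $c_1>0$ does not depend on $i$ or $m$.

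Suppose that (A.3) holds and that some typical step has $g_i\le\zeta^2$. Since $\|x-x_{s_{i+1}}\|\le\zeta s_i$ everywhere, $Y_i$ is then an $s_i$-center of $Y$.

If there is no such step, every typical step increases $e_i$ by at least $\zeta^2/2$. Then at most $2r/\zeta^2$ consecutive steps are typical, so a fixed fraction of all steps is atypical. For large fixed $m$, this has probability at most $e^{-(K+1)n}$.

Let $\mathcal N$ be the set of $Y$ for which the conditional probability that no $Y_i$ is a center exceeds $\frac12$. Markov's inequality gives $\gamma(\mathcal N)\le e^{-Kn}$. For $Y\notin\mathcal N$, some $Y_i$ is a center with conditional probability at least $1/(2m)$.

Given $Y$, the matrix $Y_i$ is Gaussian with entry variance $s_i^2(1-s_i^2)/n$. Among sets of a given probability, a ball about the mean has the least volume. The centers thus have volume at least $e^{-o(n)}(1-s_i^2)^{d/2}v(s_i\sqrt r)$, which suffices. ∎

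For $r\times r$ matrices, write $|\Sigma|_\Lambda:=\|\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\|_2$.

**Lemma A.3.** *Let $(Q,P,B)\in\mathcal T$ be a $\delta$-dominant $\varepsilon$-solution, with $\varepsilon$ small. Let $[Z,Z']$ have independent centered Gaussian rows with covariance $\frac1n\begin{pmatrix}Q_1&\Sigma\\\Sigma^\top&Q_2\end{pmatrix}$, where $\|Q_i-Q\|\le\varepsilon$. Then, with $\rho=1-\delta/(2R_1)$,*

$$|Q-\mathbb E\,\widehat X(Z)^\top\widehat X(Z')|_\Lambda\le\rho\,|Q-\Sigma|_\Lambda+C\varepsilon.$$

*Proof.* Rescaling $Z$ and $Z'$ at a cost of $C\varepsilon$, we may assume that $Q_1=Q_2=Q$. Write $\psi(\Sigma)=\mathbb E\,\widehat X(Z)^\top\widehat X(Z')$, so that $\psi(Q)=Q+O(\varepsilon)$.

By strong monotonicity, the Jacobian $\mathcal J$ of $\widehat X$ satisfies $\|(\mathcal JU)\Lambda^{1/2}\|^2\le\langle U,\mathcal JU\rangle$ almost everywhere. Define a symmetric matrix $\bar B$ by

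$$a^\top\bar Ba=\tfrac1n\mathbb E\sum_i\langle e_ia^\top,\mathcal J(e_ia^\top)\rangle,$$

where the $e_i$ are the coordinate vectors of $\mathbb R^n$. Gaussian integration by parts gives $\mathbb E\,\widehat X^\top Z=\bar BQ$. Thus $\bar B=\Lambda-N+O(\varepsilon)\preceq\rho\Lambda$.

By Gaussian interpolation, justified by mollifying $\widehat X$, the derivative of $a^\top\psi\,b$ in a direction $E$ is

$$\tfrac1n\mathbb E\sum_i\big\langle\mathcal J(e_ia^\top)E,\ \mathcal J'(e_ib^\top)\big\rangle,$$

where $\mathcal J$ and $\mathcal J'$ are evaluated at $Z$ and $Z'$. By the Cauchy–Schwarz inequality, its modulus is at most $|E|_\Lambda(a^\top\bar Ba)^{1/2}(b^\top\bar Bb)^{1/2}$. Integrate from $\Sigma$ to $Q$. ∎

## Appendix B Missing proofs in Section 3

### B.1 Proof of Theorem 3.1

Here $C$ depends only on $r,r_0,\kappa,R,\delta$. Let $x$ be the proximal map of $\Phi_\kappa$. Both $x$ and $x_s$ are $1$-Lipschitz gradients of convex functions. Hence they are firmly nonexpansive, and $D_s$ is symmetric with $0\preceq D_s\preceq I$.

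We choose a small $\omega>0$, put $\zeta=\omega^3$, take $\mathsf S$ from Lemma A.2, and finally take $\varepsilon\le\zeta\min\mathsf S$. An $\varepsilon$-net of the $\delta$-dominant triples has bounded size. It therefore suffices to treat the points $X$ whose triple is within $\varepsilon$ of one fixed $\delta$-dominant triple $(Q,P,B)$. We work on the event $\|W\|_2\le3$.

*Step 1: a density formula.* Fix a bounded matrix $\bar X$ with $\bar Q=\bar X^\top\bar X\succeq\frac\delta2I$, and put $U=\bar X\bar Q^{-1/2}$. Let $\Xi$ be an independent skew-symmetric $r\times r$ matrix with independent $N(0,1/n)$ entries above the diagonal. Set

$$V:=W\bar X+U\Xi\bar Q^{1/2}.$$

The added term tends to zero in probability. The matrix $U^\top WU+\Xi$ has independent $N(0,2/n)$ entries. It is independent of $(I-UU^\top)WU$, which is standard on the orthogonal complement of $\operatorname{range}U$. Hence $V$ has density

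$$p_{\bar X}(T)=2^{-r^2/2}\,\gamma_{\bar Q}(T)\exp\big(\tfrac n4\|U^\top T\bar Q^{-1/2}\|^2\big). \tag{B.1}$$

*Step 2: avoiding the exceptional set.* Put $T(Y):=x(Y)L+Y-x(Y)-H$. Call $Y$ a *near-solution* if $\|Y\|\le C$ and

$$\|Wx(Y)-T(Y)\|+\|x(Y)^\top x(Y)-Q\|+\|x(Y)^\top T(Y)-QB-BQ\|\le C\varepsilon.$$

Let $S\in\partial\Phi_\kappa(X)$ witness the $\varepsilon$-stationarity of $X$. Then $x(X+S)=X$, and every $Y$ within $\varepsilon$ of $X+S$ is a near-solution.

By Step 1, a fixed $Y$ is a near-solution with probability at most

$$2\,v(2C\varepsilon)\sup p_{x(Y)}\le C_1^n\,v(\varepsilon)\,\gamma(Y),$$

where $C_1$ does not depend on $\varepsilon$ or $\omega$. Use Lemma A.2 with $K=\log(2C_1)$. By Markov's inequality, w.o.p. the near-solutions in $\mathcal N$ have volume less than $v(\varepsilon)$. So every $X$ under consideration has a near-solution $Y\notin\mathcal N$ within $\varepsilon$ of $X+S$.

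*Step 3: the probability of being a center.* Fix $s\in\mathsf S$. For a point $\bar Y$, put

$$\bar X=x_s(\bar Y),\quad D=D_s(\bar Y),\quad\bar Z=\bar X\Lambda+\bar Y-\bar X-H,\quad\bar T=\bar Z+\bar XB,$$

and let $\mathcal D_W=(L-W)D+I-D$. If $\bar Y$ is an $s$-center of a near-solution, then $\|\bar Y\|\le C$ and

$$\bar X^\top\bar X=Q+O(s),\qquad\bar X^\top\bar Z=BQ+O(s), \tag{B.2}$$

$$W\bar X\in\bar T+\mathcal D_W\mathbb B(s\sqrt r)+\mathbb B(C\zeta s). \tag{B.3}$$

Say that $\bar Y$ is *hit* if these conditions hold and $\|W\|_2\le3$. We claim that

$$\mathbb P(\bar Y\text{ is hit})\le e^{C\omega n}\,v(s\sqrt r)\,\gamma_Q(\bar Z)\,e^{-n\|B\|^2/2}\;\mathbb E|\Delta_D(L+\mathrm i\omega I-W)|. \tag{B.4}$$

Let $W'$ be a GOE matrix that has the same compression as $W$ to $(\operatorname{range}\bar X)^\perp$ and whose other blocks are fresh. Then $W'$ is independent of the matrix $V$ from Step 1. Given $W$ with $\|W\|_2\le3$, the bounds $\|W'\|_2\le9$ and $\|\Xi\|\le\zeta s$ hold with probability at least $\frac12$. We impose them at the cost of a factor $2$. We have

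$$W-W'=UU^\top(W-W')+(I-UU^\top)(W-W')\bar X\bar Q^{-1}\bar X^\top,$$

and $W\bar X=\bar T+O(s)$ by (B.3). Hence every element of $(\mathcal D_W-\mathcal D_{W'})\mathbb B(s\sqrt r)$ is within $Cs^2\le C\zeta s$ of a matrix of norm $O(s)$ whose columns lie in the span of the columns of $\bar X$, $\bar T$ and $W'\bar X$. Such matrices form a space of dimension at most $3r^2$.

It follows that $V$ lies in one of $(C/\zeta)^{3r^2}$ translates of

$$\mathcal D\,\mathbb B(s\sqrt r)+\mathbb B(C\zeta s),\qquad\mathcal D:=\mathcal D_{W'}.$$

These translates depend only on $W'$ and lie in $\bar T+\mathbb B(Cs)$. The displayed set is contained in the ellipsoid $(\mathcal D\mathcal D^\top+\zeta I)^{1/2}\mathbb B\big((1+C\sqrt\zeta)s\sqrt r\big)$.

Since $D\mathcal D$ is symmetric,

$$(\mathcal D+\mathrm i\omega D)^*(\mathcal D+\mathrm i\omega D)=\mathcal D^\top\mathcal D+\omega^2D^2\succeq(\omega^2/C)I.$$

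The last inequality follows from $I=\mathcal D-(L-W'-I)D$. As $\zeta=\omega^3$, the ellipsoid has volume at most $e^{C\omega n}v(s\sqrt r)\,|\Delta_D(L+\mathrm i\omega I-W')|$.

It remains to bound the density (B.1) on $\bar T+\mathbb B(Cs)$. Put $\widetilde B=Q^{1/2}BQ^{-1/2}$. By (B.2), up to errors $O(s)$,

$$\|\bar TQ^{-1/2}\|^2=\|\bar ZQ^{-1/2}\|^2+2\|B\|^2+\|\widetilde B\|^2,$$

$$\|U^\top\bar TQ^{-1/2}\|^2=\|\widetilde B+\widetilde B^\top\|^2=2\|\widetilde B\|^2+2\|B\|^2.$$

The density is therefore at most $e^{Csn}\gamma_Q(\bar Z)e^{-n\|B\|^2/2}$. This proves (B.4).

*Step 4: a change of variables.* Apply Lemma A.1, noting that $L=N+2B$. Round its maximizer $A$ to an $\omega$-net of $\{A\succeq0:\|A\|\le\sqrt r\}$, and put $E=A-B$. Thus $E$ is a measurable function of $\bar Y$ with a bounded number of values. From (B.4),

$$\mathbb P(\bar Y\text{ is hit})\le e^{C\omega n}v(s\sqrt r)\,\gamma_Q(\bar Z)\,\Delta_D(\Lambda+E)\exp\Big(-n\big[\langle B,E\rangle+(\tfrac12+t)\|E\|^2\big]\Big).$$

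In an eigenbasis of $Q$, with eigenvalues $q_a$, define $F_{ab}=2q_bE_{ab}/(q_a+q_b)$. The symmetric part of $F$ is $E$, and $\|Q^{1/2}FQ^{-1/2}\|\le\|E\|$. By (B.2),

$$\gamma_Q(\bar Z+\bar XF)\ge\gamma_Q(\bar Z)\exp\big(-n[\langle B,E\rangle+\tfrac12\|E\|^2+Cs]\big).$$

Adding a real skew-symmetric matrix to a positive definite matrix does not decrease its determinant [10, §7.8]. Hence $\Delta_D(\Lambda+F)\ge\Delta_D(\Lambda+E)$.

For each fixed value of $E$, consider the smooth map

$$\mathcal M_E(\bar Y):=x_s(\bar Y)(\Lambda+F)+\bar Y-x_s(\bar Y)-H=\bar Z+\bar XF.$$

Its Jacobian determinant is $\Delta_D(\Lambda+F)$. It is also injective. To see this, suppose that two points have the same image, and pair the difference of the two equations with the difference of their $x_s$-values. Firm nonexpansiveness and $\Lambda+E=N+A\succ0$ force the $x_s$-values to agree, and then the points agree.

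We have shown that

$$\mathbb P(\bar Y\text{ is hit})\le e^{C\omega n-nt\|E\|^2}\,v(s\sqrt r)\,\gamma_Q(\mathcal M_E(\bar Y))\,\det\nabla\mathcal M_E(\bar Y). \tag{B.5}$$

*Step 5: conclusion.* Call $\bar Y$ *bad* if $\|E\|>\eta/2$ or $\mathcal M_E(\bar Y)Q^{-1/2}\notin\mathcal G$. Integrate (B.5) separately for each value of $E$, using injectivity. The bad points that are hit have expected volume at most

$$e^{(C\omega-a)n}\,v(s\sqrt r),\qquad a:=\min\{\eta,\,t\eta^2/4\}.$$

Choose $\omega$ so that $C\omega+r\zeta<a/2$. Then w.o.p. their volume is less than $e^{-\zeta d}v(s\sqrt r)$ for every $s\in\mathsf S$.

By Lemma A.2, the near-solution from Step 2 therefore has a center that is not bad. At that center, $Z(X)=\bar Z+O(s)$ and $\|\bar XFQ^{-1/2}\|\le\eta/2+C\sqrt s$. For small $\omega$, it follows that $Z(X)(X^\top X)^{-1/2}$ is within $\eta$ of $\mathcal M_E(\bar Y)Q^{-1/2}\in\mathcal G$. ∎

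### B.2 Proof of Theorem 3.2

From now on, $o(1)$ denotes an error that w.o.p. is uniformly below any prescribed positive constant, once $\varepsilon$ and the meshes of all nets are small enough.

By Assumption A(1) and strong concavity, $\|\widehat X(Z)\|\le C(1+\|Z\|)$. The map $\widehat X$ is $\delta^{-1}$-Lipschitz in $H+Z$. Replacing $\Lambda$ by $\Lambda'$ moves it by at most $\delta^{-1}\|\widehat X\|\|\Lambda-\Lambda'\|$. Thus Proposition 2.1 applies to $h$, $\widehat X^\top\widehat X$, $\Pi\widehat X$ and $\widehat X^\top Z$, with parameters $(Q,\Lambda,H)$.

*Statement 1.* Let $\mathcal G$ be the set on which these four quantities are close to their means for all parameters. Apply Theorem 3.1 to $\mathcal G$, with a sufficiently small value of its $\eta$. For $X\in\mathrm{St}(\delta,\varepsilon)$, each quantity evaluated at $Z(X)$, with the parameters (3.2) of $X$, then equals its mean up to $o(1)$.

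Stationarity says that $H+Z(X)-X\Lambda$ is within $\varepsilon$ of $\partial\Phi_\kappa(X)$. Hence $\|X-\widehat X(Z(X))\|\le\varepsilon/\delta$. The identities $X^\top X=Q$, $\Pi X=P$ and $X^\top Z(X)=BQ$ now give (3.4) up to $o(1)$.

Since $\langle X,Z(X)\rangle=\frac12\langle X,WX\rangle$, the same argument gives

$$\tfrac12\langle X,WX\rangle+u_{\Lambda,H}(X)=\mathbb E\,h_{\Lambda,H}(GQ^{1/2})+o(1). \tag{B.6}$$

*Statement 2.* By a net argument, it suffices to treat one $\varepsilon$-solution. We use Bolthausen's conditioning method [3]. Fix an integer $m$. Let $G_0$ be standard and independent of $W$, and put $Z^0=G_0Q^{1/2}$. For $k=1,\dots,m$:

- Set $X^k=\widehat X(Z^{k-1})$.
- Choose $U_k\in\mathbb R^{n\times r}$, as a function of the past, so that $[U_1,\dots,U_k]$ has orthonormal columns and its range contains that of $X^k$. Let $\Pi_k$ project onto this range.
- Set $G_k=(I-\Pi_k)WU_k+\Pi_kG_k'$, where $G'_k$ is a fresh standard matrix.
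- Set $Z^k=\sum_{i\le k}G_iU_i^\top X^k$.

Given the past, the compression of $W$ to the orthogonal complement of $U_1,\dots,U_{k-1}$ has its original law. Hence the $G_k$ are independent and standard. Moreover, $U_k^\top WU_k=o(1)$, $U_i^\top WU_k=G_i^\top U_k$ for $i<k$, and $G_i^\top U_k=o(1)$ for $i\ge k$. Therefore

$$WX^k=Z^k+\sum_{i=1}^mU_iG_i^\top X^k+o(1).$$

Proposition 2.1 holds uniformly in the coefficients $U_i^\top X^k$, so we may treat them as deterministic when computing means. Induction and (3.4) give

$$(X^k)^\top X^k=Q+o(1),\qquad\Pi X^k=P+o(1),\qquad(X^k)^\top Z^{k-1}=BQ+o(1).$$

For $k\ge2$, Gaussian integration by parts gives $G_i^\top X^k=U_i^\top X^{k-1}B+o(1)$. Thus

$$WX^k=Z^k+X^{k-1}B+o(1). \tag{B.7}$$

Put $\Sigma_k=(X^k)^\top X^{k+1}$. Lemma A.3 gives $|Q-\Sigma_{k+1}|_\Lambda\le\rho|Q-\Sigma_k|_\Lambda+o(1)$. Since $\|[G_1,\dots,G_m]\|_2\le2$ w.o.p., we obtain

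$$\|X^m-X^{m-1}\|+\|Z^m-Z^{m-1}\|\le C\rho^{m/2}+o(1).$$

Finally, $H+Z^{m-1}-X^m\Lambda\in\partial\Phi_\kappa(X^m)$. By (B.7), both the stationarity residual of $X^m$ and the distance from $\mathbf t(X^m)$ to $(Q,P,B)$ are at most $C\rho^{m/2}+o(1)$. Choose $m$ first and then $\varepsilon$. ∎

### B.3 Proof of Theorem 3.3

For every $X\in\mathbb B(R)\cap\operatorname{dom}\Phi$ and all multipliers, (3.1) gives

$$f(X)-\mathcal L(\mathbf t(X);\Lambda,H,A)=\mathbb E\,h_{\Lambda,H}\big(GQ^{1/2}(I+A)\big)-\Big[\tfrac12\langle X(I+A),WX\rangle+u_{\Lambda,H}(X)\Big].$$

Take a net of the parameters $(Q,\Lambda,H,A)$. At each net point, apply Proposition 2.2 to the matrices $X(I+A)^{1/2}$ with $X^\top X$ close to $Q$. The resulting linear Gaussian process has the law of $\langle GQ^{1/2}(I+A),X\rangle$. Dropping the constraint on $X$ in its supremum gives

$$f(X)\ge\mathcal L(\mathbf t(X);\Lambda,H,A)-o(1), \tag{B.8}$$

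uniformly in $X$ and the multipliers. This is the lower bound.

For $X\in\mathrm{St}(\delta,\varepsilon)$, take $A=0$ and $\Lambda,H$ from (3.2). By (B.6),

$$f(X)=\mathcal L(\mathbf t(X);\Lambda,H,0)+o(1)\le\mathcal V(\mathbf t(X))+o(1). \tag{B.9}$$

This is the upper bound. ∎

### B.4 Proof of Theorem 3.4

Take $\Lambda,H$ from the triple of $X$, and omit them from the subscripts. At $A=0$, the function $\mathcal L$ does not depend on $B$ and is uniformly continuous in $(Q,P)$. Statement 1 follows from (B.8) at $X'$ and (B.9) at $X$.

For statement 2 we use a two-replica comparison, a standard device in spin glass theory [17]. The hypotheses on $X'$, the identity in B.3 and (B.6) give

$$\tfrac12\langle X,WX\rangle+u(X)+\tfrac12\langle X',WX'\rangle+u(X')\ge2\,\mathbb E\,h(GQ^{1/2})-o(1). \tag{B.10}$$

Let $\mathbf Q$ be the Gram matrix of $[X,X']$, and put $\Sigma=X^\top X'$. After passing to a net of $(\mathbf Q,\Lambda,H)$, apply Proposition 2.2 to the set $\mathcal X$ of $n\times2r$ matrices whose Gram matrix is close to $\mathbf Q$.

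Write $[Z,Z']=\mathbf G\mathbf Q^{1/2}$ with $\mathbf G$ standard. By strong concavity, the left side of (B.10) is at most

$$\mathbb E\Big[h(Z)+h(Z')-\tfrac\delta2\operatorname{dist}^2\big([\widehat X(Z),\widehat X(Z')],\,\mathcal X\big)\Big]+o(1).$$

Both diagonal blocks of $\mathbf Q$ equal $Q+o(1)$. Comparison with (B.10) therefore shows that the expected squared distance is $o(1)$. Consequently,

$$\mathbb E\,\widehat X(Z)^\top\widehat X(Z')=\Sigma+o(1).$$

Theorem 3.2(1) and Lemma A.3 now give $|Q-\Sigma|_\Lambda\le\rho|Q-\Sigma|_\Lambda+o(1)$. Thus $\Sigma=Q+o(1)$, and

$$\|X-X'\|^2=2\operatorname{tr}(Q-\Sigma)+o(1)=o(1).$$

For the covering statement, partition the possible pairs $(Q,P)$ into a bounded number of cells of diameter at most $\varepsilon$. Given two points of $\mathrm{St}(\delta,\varepsilon)$ in the same cell, apply statement 2 with $X$ the one of larger objective value. They are within $\eta$ of each other. ∎
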